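# Fused sparsity with unknown variance and arbitrarily small restricted eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian linear regression when a known linear transform of the regression vector is sparse and the noise level is unknown. The risk bounds of Chen and Dalalyan for this problem grow with the size of the signal. The fast rates known for square-root estimators do not, but they need a sample size proportional to $\kappa^{-2}$, where $\kappa$ is the restricted eigenvalue. We construct an estimator, computed by polynomially many convex programs, that has neither drawback. For every $\kappa>0$, it attains the known-variance bounds of the Dantzig selector with the minimax logarithmic factor. Under a null space condition it also estimates the noise level consistently, with an accuracy that does not depend on $\kappa$. We apply the result to robust estimation and give a design on which the earlier procedures provably fail.

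## 1 Introduction

We observe a deterministic matrix $X\in\mathbb R^{n\times p}$ and the response

$$Y=X\beta^*+\sigma^*\xi,\qquad \xi\sim\mathcal N_n(0,I_n),\tag{1}$$

where $\beta^*$ and $\sigma^*>0$ are unknown. Under *fused sparsity*, $M\beta^*$ has at most $s$ nonzero entries for a given $q\times p$ matrix $M$. When $M$ is the identity and $\sigma^*$ is known, the Dantzig selector [7] has prediction error of order $\sigma^*\sqrt{s\log q}/\kappa$, however small the restricted eigenvalue $\kappa$ may be [5].

Chen and Dalalyan [9] treated unknown $\sigma^*$ with the Scaled Fused Dantzig Selector (SFDS). Their Theorem 2.1 holds for every $\kappa>0$. However, its bounds are proportional to $\hat\sigma+\sigma^*$, and the bound on $\hat\sigma$ grows linearly with $\|M\beta^*\|_1$. The size of the signal also enters the design-free variance bounds of [8, 22] and the assumptions of [18].

The square-root Lasso [4, 21] avoids this dependence. The sharpest result of this kind that we know is Derumigny's theorem on the square-root Slope [10, Theorem 6.1]. It obtains the minimax factor $\log(eq/s)$, under an eigenvalue condition on a larger cone and the requirement

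$$s\log(eq/s)\le c\,\kappa^2n.\tag{2}$$

Requirements of this form also appear for the Lasso tuned by estimator selection [13, Section 4.3]. They ensure that the prediction error is smaller than the noise, so that the residuals reveal $\sigma^*$. Exhaustive model selection [2] needs no such condition, but is intractable in general.

We show that (2) is unnecessary for methods based on convex programming as well. Under the eigenvalue assumption of [9], we obtain the known-variance bounds, free of $\|M\beta^*\|_1$. Under a condition on $M(\ker X)$ alone, we estimate $\sigma^*$ within a factor $1+\varepsilon$, uniformly over the signal and the conditioning of the design. To our knowledge, neither guarantee was available for a tractable method. The matrix $M$ may have any rank, which covers the case $q>p$ left open in [9].

Throughout, $C$ and $c$ are positive numerical constants, and $|u|_{(j)}$ is the $j$th largest absolute entry of $u$.

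## 2 Estimation under fused sparsity for ill-conditioned designs

### 2.1 The estimator

Let $M_\dagger$ satisfy $MM_\dagger M=M$. Let $\Pi$ be the orthogonal projector onto $X(\ker M)$, let $r$ be its rank, and put $N=n-r$. We identify the image of $I_n-\Pi$ with $\mathbb R^N$ and set

$$y=(I_n-\Pi)Y,\qquad Z=n^{-1/2}(I_n-\Pi)XM_\dagger,\qquad \mathcal L=\operatorname{Im}M .$$

As in [9], the rows of $M$ are scaled so that the columns of $Z$ satisfy $\|Z_j\|_2\le1$. Since $\beta^*-M_\dagger M\beta^*\in\ker M$,

$$y=Zu^*+\sigma^*\bar\xi,\qquad u^*=\sqrt n\,M\beta^*\in\mathcal L,\qquad \bar\xi\sim\mathcal N_N(0,I_N).\tag{3}$$

Fix a tolerance $\delta\in(0,1/10)$ and write

$$h=\log(1/\delta),\qquad \bar h=h+2\log\log_2N .$$

We assume $7h\le N$, which follows from condition (6) of [9]. With $\lambda_j=2\sqrt{\log(3q/j)}$ and $\mathbb B$ the Euclidean unit ball, define

$$\mathcal C_0=\Big\{z:\sum_{i\le j}|Z^\top z|_{(i)}\le j\lambda_j\ \text{ for all }j\le q\Big\},\qquad \mathcal C=\big(\mathcal C_0+\sqrt{2h}\,\mathbb B\big)\cap\big(\sqrt N+\sqrt{2h}\big)\mathbb B .$$

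The estimator $\hat\beta$ solves the second-order cone program

$$\boxed{\ \text{minimize }\|M\beta\|_1\quad\text{subject to}\quad (I_n-\Pi)(Y-X\beta)\in\hat\sigma\,\mathcal C,\qquad \Pi(Y-X\beta)=0,\ }\tag{P1}$$

and equals zero if this program is infeasible. Here $\hat\sigma=\min(\hat\sigma_1,\hat\sigma_2,\hat\sigma_3)$ is the smallest of three upper confidence bounds for $\sigma^*$. In every convex program we select the solution of least Euclidean norm.

**First bound.** Set $\hat\sigma_1=\max_{z\in\mathcal C}\langle z,y\rangle/(N-2\sqrt{Nh})$.

**Second bound.** Let $\sigma_0\in[0,\sigma^*]$ be a numerical floor. It serves only to make the computation finite, and the risk bounds allow $\sigma_0=0$. For each $\tau=2^{-i}\|y\|_2\ge\sigma_0$ with $i=0,1,\dots$, and each integer $1\le j\le q\wedge N/4$, build a set $S$ as follows.

1. Let $\tilde u$ minimize $\|u\|_1$ over $u\in\mathcal L$ with $\|y-Zu\|_2\le\tau$. Skip $\tau$ if there is no such $u$.
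2. Let $v$ be $\tilde u$ with its $j$ largest absolute entries replaced by zero.
3. Choose $b_1,\dots,b_j$ successively among the vectors $\pm\|v\|_1Z_l$, with $b_i$ minimizing $\|b_1+\dots+b_i-iZv\|_2$.
4. Let $S$ consist of the indices removed in step 2 and those chosen in step 3.

Let $P_S$ project onto the span of $(Z_l)_{l\in S}$, and let $c_j$ be the quantile of $\chi^2_{N-j}$ at level $\delta/\big(N\binom qj\big)$. Then $\hat\sigma_2$ is the minimum of $\|y-P_Sy\|_2/\sqrt{c_{|S|}}$ over these sets and the empty set.

**Third bound.** For this bound only, we arrange that $Z\mathcal L=\mathbb R^N$. To do so, append to $Z$ an orthonormal basis of $(Z\mathcal L)^\perp$ and leave the new coordinates unconstrained. This only pads $u^*$ and the vectors of $\mathcal L\cap\ker Z$ with zeros.

Call a pair $(m,k)$ of powers of two *admissible* if $m\le k\le N/4$ and $b:=2000\sqrt{\bar h/m}\le1/2$. Let $G$ be an $N\times m$ standard Gaussian matrix independent of $Y$, and let $g$ be its first column. For weights $w\in(0,1]^q$, consider the convex program

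$$\Psi(w,G)=\min\Big\{\sum_jw_j\|U_j\|_2-\log\det T\ :\ ZU=GT,\ \ T\succ0\Big\}.\tag{P2}$$

Here $U$ is a $q\times m$ matrix with rows $U_j$ and columns in $\mathcal L$. Put $\ell_j=w_j\|U_j\|_2$ at the solution. Choose $w$ such that

$$\max_j\mathbf E\ell_j\le 3m/k,\qquad \#\{j:w_j<1\}\le3k.\tag{4}$$

Write $|u|_w=\sum_jw_j|u_j|$ and define

$$f_R(z)=\min_{u\in\mathcal L}\big\{|u|_w+R\|z-Zu\|_2\big\},\qquad F(R)=\mathbf Ef_R(g).$$

The function $f_R$ is an $R$-Lipschitz norm, and $F(R)/R$ is continuous and nonincreasing. Choose $R$ such that

$$\sqrt m/40\le F(R)/R\le\sqrt m/15.\tag{5}$$

Neither $w$ nor $R$ uses $Y$. Finally, choose $\hat t>0$ such that

$$\big|Q(\hat t)-(\sqrt2-1)\big|\le m^{-1/2},\qquad\text{where}\quad Q(t)=\frac{\mathbf E_gf_R(y+tg)-f_R(y)}{tF(R)}.\tag{6}$$

Appendix B gives the searches for $w$, $R$ and $\hat t$; if one fails, set $\hat t=\infty$. The bound $\hat\sigma_3$ is the minimum of $\hat t/(1-b)$ over admissible pairs, with $\min\emptyset=\infty$.

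### 2.2 Relation with earlier estimators

The main new ingredient is $\hat\sigma_3$. Suppose that $\mathbf Ef_R(Zu^*+tg)=f_R(Zu^*)+tF(R)$ for all $t\ge0$. Then the signal cancels in $Q$, and

$$\mathbf EQ(t)=\big(\sqrt{\sigma^{*2}+t^2}-\sigma^*\big)/t,$$

which equals $\sqrt2-1$ exactly at $t=\sigma^*$. We prove that this linear growth holds approximately. Condition (4) prevents the noise from being represented on a few coordinates, where it could be mistaken for signal. Condition (5) makes $Q$ concentrate.

Several components come from earlier work.

- The norm $f_R$ is the optimal value of a weighted square-root Lasso. Optimal values were used to estimate $\sigma^*$ by Yu and Bien [22] and by Chatterjee [8], who also calibrates with simulated noise.
- Program (P2) is a variant of Lewis's extremal position [17]. Iterative column rescaling was used, with a different criterion and a noise-dependent tuning parameter, by Kelner, Koehler, Meka and Rohatgi [15].
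- The set $\mathcal C$ adapts the noise bound of Bellec, Lecué and Tsybakov [3]. Sorted Dantzig constraints appear in [16].
- The bound $\hat\sigma_2$ combines Maurey's sparsification [20] with a calibration over subsets in the spirit of [2].
- The projection by $\Pi$ comes from [9].

### 2.3 Basic properties

The procedure uses neither $s$ nor $\kappa$. As is customary, we regard convex programs as solved exactly. The expectations in (4)–(6) are approximated by simulation, and all our probability statements account for this error.

**Proposition 2.1.** *Let $\sigma_0>0$, and let $\nu\le1$ be a lower bound on the nonzero singular values of $Z$ restricted to $\mathcal L$. For every design and every $\beta^*$, with probability at least $1-2\delta$, conditions (4)–(6) are met for all admissible pairs. On the same event, the number of convex programs and arithmetic operations used is polynomial in $n$, $p$, $q$, $\log(1/\nu)$ and $\log(2+\|Y\|_2/\sigma_0)$. Each program is a second-order cone or log-determinant program of polynomial size.*

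### 2.4 Finite sample risk bound

**Definition 2.2.** Condition $\mathrm{RE}(s,1)$ holds with constant $\kappa>0$ if $\|Zu\|_2\ge\kappa\|u_J\|_2$ whenever $u\in\mathcal L$, $|J|\le s$ and $\|u_{J^c}\|_1\le\|u_J\|_1$. The null space condition $\mathrm{NS}(K,\rho)$ holds if $\|u_J\|_1\le\rho\|u_{J^c}\|_1$ whenever $|J|\le K$ and $u\in\mathcal L\cap\ker Z=M(\ker X)$.

When $M$ has rank $q$, the first condition is exactly that of [9]. We control three losses at once through

$$\mathcal E=\max\Big\{\|(I_n-\Pi)X(\hat\beta-\beta^*)\|_2,\ \ \kappa\sqrt n\,\|M(\hat\beta-\beta^*)\|_2,\ \ \kappa\sqrt{n/s}\,\|M(\hat\beta-\beta^*)\|_1\Big\}.$$

**Theorem 2.3.** *Let $M\beta^*$ be $s$-sparse, $1\le s\le q$, and let $\mathrm{RE}(s,1)$ hold with some $\kappa>0$. Put $\Lambda=\sqrt{s\log(eq/s)}/\kappa$ and fix $\varepsilon\in(0,1]$. With probability at least $1-10\delta$, the following statements hold.*

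*(a) We have $\|X(\hat\beta-\beta^*)\|_2\le\mathcal E+\sigma^*(\sqrt r+\sqrt{2h})$, and*

$$\mathcal E\le C\hat\sigma\big(\Lambda\wedge\sqrt N+\sqrt h\big),\tag{7}$$

$$\sigma^*\le\hat\sigma\le\sigma^*\big(1+C\sqrt{h/N}\big)+C\|M\beta^*\|_1\frac{\sqrt{n\log(q/\delta)}}{N}.\tag{8}$$

*(b) If $4s\le N$ and $s\log(eq/s)\le8N$, then*

$$\hat\sigma\le C\sigma^*\big(1+\Lambda/\sqrt N\big),\qquad \mathcal E\le C\sigma^*\Big(\frac{\sqrt{s\log(eq/s)}}{\kappa}+\sqrt{\log(1/\delta)}\Big).\tag{9}$$

*(c) If $\mathrm{NS}(K,\rho)$ holds with $Cs\bar h/\varepsilon^3\le K\le N$ and $\rho\le\varepsilon^2/(C\sqrt{\bar h})$, then*

$$\sigma^*\le\hat\sigma\le(1+\varepsilon)\sigma^*,\qquad \mathcal E\le C\sigma^*\big(\Lambda\wedge\sqrt N+\sqrt h\big).\tag{10}$$

We first compare the theorem with [9]. Part (a) recovers its risk bounds up to numerical constants. It replaces $s\log(q/\delta)$ in the leading factor by $s\log(eq/s)+\log(1/\delta)$, and it does not need $\mathrm{RE}(s,s,1)$ for the $\ell_2$ loss. Part (b) removes $\|M\beta^*\|_1$.

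The conditions of (b) do not involve $\kappa$, in contrast with (2). In the setting of [9], the second condition follows from the first when $s\ge2$. Indeed, if $\ell_1$ minimization recovers all $2j$-sparse vectors, then $N\ge j\log(q/4j)/\log9$ [11, Theorem 10.11], and $\mathrm{RE}(s,1)$ lets us take $j=\lfloor s/2\rfloor$. Some restriction on $s$ is needed for the bound on $\hat\sigma$ in (9): if $Z=I_N$ and $s=N$, a Gaussian $u^*$ cannot be distinguished from noise.

Part (c) asks more of the null space than $\mathrm{RE}(s,1)$ does, but its assumption involves no eigenvalue. For example, let $M=I_q$ and $X=DW$, where $W$ is an $n\times q$ standard Gaussian matrix, $q\ge2n$, and $D$ is any invertible matrix, scaled to meet our normalization. With high probability, $\|u\|_2\le C\sqrt{\log(eq/n)/n}\,\|u\|_1$ on $\ker W$ [12]. Hence (10) holds as soon as

$$s\,\bar h^2\log(eq/n)\le c\,\varepsilon^7n,$$

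however ill-conditioned $D$ is. By comparison, the tuning threshold at which the square-root Lasso recovers sparse vectors under a null space condition depends on the conditioning [19].

The result has limitations. The constants are far too large for practical use, and we do not claim that the powers of $\kappa$ or $\varepsilon$ are optimal. On well-conditioned designs, the scaled Lasso estimates $\sigma^*$ at a faster rate [21]. Like the SFDS, and unlike the square-root Slope, our estimator takes $\delta$ as an input.

## 3 Application to robust estimation

Consider $Y=A\theta^*+\sqrt n\,\omega^*+\sigma^*\xi$, where $A\in\mathbb R^{n\times d}$ and the nonzero entries of $\omega^*$ mark outliers. This is model (1) with $X=[\sqrt nI_n\ \ A]$ and $M=[I_n\ \ 0]$. The projector $\Pi$ has image $\operatorname{Im}A$, and $Z=I_n-\Pi$. Let $\nu_*>0$ be the smallest singular value of $A/\sqrt n$.

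**Corollary 3.1.** *Let $d\le n/2$, $s\le n/8$ and $14h\le n$. If $\omega^*$ is $s$-sparse and $\mathrm{RE}(s,1)$ holds with constant $\kappa$, then with probability at least $1-10\delta$,*

$$\|\hat\omega-\omega^*\|_2\le C\sigma^*\bigg(\frac1{\kappa^2}\sqrt{\frac{s\log(en/s)}n}+\frac1\kappa\sqrt{\frac hn}\bigg),\qquad \nu_*\|\hat\theta-\theta^*\|_2\le\|\hat\omega-\omega^*\|_2+\sigma^*\frac{\sqrt d+\sqrt{2h}}{\sqrt n}.$$

These bounds hold for outliers of any magnitude, whereas those of [9, Theorem 3.1] diverge with $\|\omega^*\|_1$.

## 4 Comparison on an explicit design

The next example shows that a better analysis of the earlier estimators could not give the same guarantees. Let $n=p=q$, $M=I_n$, $X=\sqrt nZ$ and $a=1/(4\sqrt n)$, with

$$Z_1=\sqrt{1-a^2}\,e_1+ae_2,\qquad Z_2=-\sqrt{1-a^2}\,e_1+ae_2,\qquad Z_j=e_j\quad(j\ge3).$$

The square-root Slope with weights $\mu_1\ge\dots\ge\mu_n\ge0$ minimizes $\|Y-Zu\|_2+\sum_j\mu_j|u|_{(j)}$ over $u=\sqrt n\beta$. Equal weights give the square-root Lasso.

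**Proposition 4.1.** *Fix $\sigma^*$ and $\delta$, let $n$ be large enough, and put $\beta^B=B(e_1+e_2)$.*

1. *The SFDS, tuned as in [9, Theorem 2.1], returns zero at $\beta^*=\beta^B$ with probability tending to one as $B\to\infty$.*
2. *For any deterministic weights, the square-root Slope either does the same, or has $\|X\hat\beta\|_2\ge\sigma^*\sqrt n/3$ at $\beta^*=0$ with probability at least $0.99$.*
3. *The solution of (P1) is zero at $\beta^*=0$, and has prediction error at most $C\sigma^*\sqrt n$ at any $\beta^B$. Each of these holds with probability at least $1-10\delta$.*

## 5 Conclusion and perspectives

Under fused sparsity, the known-variance bounds of the Dantzig selector can be attained without knowing the variance, at every value of the restricted eigenvalue. A null space condition suffices to estimate the variance consistently by convex programming. It remains open whether $\mathrm{RE}(s,1)$ with $4s\le N$ already permits a tractable estimate of $\sigma^*$ within a numerical factor. Non-Gaussian noise would need new arguments, since $\hat\sigma_3$ uses the stability of the Gaussian law under convolution.

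# Supplementary material

We use the following facts about a standard Gaussian vector $g$.

- **Concentration** [6]. An $L$-Lipschitz function of $g$ has variance at most $L^2$, and exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$. The $\sqrt{2t}$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-t}$.
- **Chi-squared tails.** We have $\mathbf P(\chi_d^2\le d-2\sqrt{dt})\le e^{-t}$ and, for $t<1$, $\mathbf P(\chi^2_d\le td)\le(et)^{d/2}$.
- **Anderson's inequality** [1]. If $V$ is convex and symmetric, then $\mathbf P(z+g\in V)\le\mathbf P(g\in V)$ for every $z$.
- **Gordon's inequality** [14]. For a nonempty compact subset $V$ of the unit sphere of $\mathbb R^N$,
$$\mathbf E\min_{v\in V}\|G^\top v\|_2\ge\sqrt{m-1}-\mathbf E\max_{v\in V}\langle g,v\rangle .$$

## A Proof of Theorem 2.3

Let $J$ be the support of $u^*$.

**Step I: a confidence set for the noise.** We have $\mathbf E\exp(\langle Z_j,\bar\xi\rangle^2/4)\le\sqrt2$. By Markov's inequality, $\sum_j\exp(\langle Z_j,\bar\xi\rangle^2/4)\le3q$ with probability at least $1/2$. On this event, Jensen's inequality for $t\mapsto e^{t^2/4}$, applied to the $j$ largest absolute entries of $Z^\top\bar\xi$, gives $\bar\xi\in\mathcal C_0$. By concentration, $\mathbf P(\bar\xi\in\mathcal C)\ge1-2\delta$. Hence the event

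$$\mathcal A=\big\{\bar\xi\in\mathcal C,\ \ \|\Pi\xi\|_2\le\sqrt r+\sqrt{2h}\big\}$$

has probability at least $1-3\delta$. Since $|Z^\top z|_{(j)}\le\lambda_j$ on $\mathcal C_0$, we also have

$$\max_{z\in\mathcal C}\langle z,Zu\rangle\le\sum_j\lambda_j|u|_{(j)}+\sqrt{2h}\,\|Zu\|_2\qquad\text{for all }u.\tag{11}$$

**Step II: proof of (7).** Suppose that $\mathcal A$ occurs and $\hat\sigma\ge\sigma^*$. Adding an element of $\ker M$ to $\beta^*$ enforces the equality constraint of (P1) without changing $M\beta^*$ or $(I_n-\Pi)X\beta^*$. The resulting vector is feasible, so $\|M\hat\beta\|_1\le\|M\beta^*\|_1$. Therefore $\Delta=\sqrt nM(\hat\beta-\beta^*)$ satisfies $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$.

The same inequality holds with $J$ replaced by the set $I$ of the $s$ largest absolute entries of $\Delta$. It follows that

$$\kappa\|\Delta_I\|_2\le\|Z\Delta\|_2,\qquad \|\Delta\|_1\le2\sqrt s\|\Delta_I\|_2,\qquad \|\Delta_{I^c}\|_2^2\le\|\Delta_I\|_1^2/s\le\|\Delta_I\|_2^2 .$$

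Thus $\mathcal E\le2\|Z\Delta\|_2$. Moreover, $s\lambda_s^2\le\sum_{j\le s}\lambda_j^2\le4s\log(3eq/s)$, so

$$\sum_j\lambda_j|\Delta|_{(j)}\le\Big(\sum_{j\le s}\lambda_j^2\Big)^{1/2}\|\Delta_I\|_2+\lambda_s\|\Delta_I\|_1\le C\Lambda\|Z\Delta\|_2 .$$

The set $\mathcal C$ is convex and symmetric, so $Z\Delta\in2\hat\sigma\mathcal C$. By (11),

$$\|Z\Delta\|_2^2\le2\hat\sigma(C\Lambda+\sqrt{2h})\|Z\Delta\|_2 .$$

The definition of $\mathcal C$ also gives $\|Z\Delta\|_2\le2\hat\sigma(\sqrt N+\sqrt{2h})$. This proves (7). The first claim of (a) follows from $X(\hat\beta-\beta^*)=Z\Delta+\sigma^*\Pi\xi$.

**Step III: the bounds $\hat\sigma_1$ and $\hat\sigma_2$.** By Anderson's inequality, $\mathbf P(\hat\sigma_1<\sigma^*)$ is largest at $u^*=0$. There it is at most $3\delta$, because $\bar\xi\in\mathcal C$ implies $\max_{z\in\mathcal C}\langle z,\bar\xi\rangle\ge\|\bar\xi\|_2^2$. On $\mathcal A$, (11) gives

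$$(N-2\sqrt{Nh})\,\hat\sigma_1\le\sigma^*(\sqrt N+\sqrt{2h})^2+(\lambda_1+\sqrt{2h})\|u^*\|_1 .$$

Since $7h\le N$, the upper bound in (8) follows.

For fixed $S$, the variable $\|y-P_Sy\|_2^2/\sigma^{*2}$ stochastically dominates $\chi^2_{N-|S|}$. A union bound over all $S$ with $|S|\le N/2$ gives $\mathbf P(\hat\sigma_2<\sigma^*)\le\delta$.

Now assume the conditions of (b). Let $j$ be the largest integer with $j\le q\wedge N/4$ and $j\log(eq/j)\le8N$. Then $j\ge s$. If $j<q$, maximality gives $j+1>N/4$ or $2j\log(eq/s)>8N$. In both cases,

$$N/j\le8\log(eq/s).\tag{12}$$

If $|S|\le2j$, then $N\binom q{|S|}/\delta\le e^{2N}(eq/j)^{2j}\le e^{18N}$. The second chi-squared bound therefore gives $c_{|S|}\ge cN$.

Work on $\mathcal A$ and put $\tau^*=2\sigma^*\sqrt N\ge\sigma^*\|\bar\xi\|_2$. If $\|y\|_2\le\tau^*$, the empty set gives $\hat\sigma_2\le C\sigma^*$. Otherwise the grid contains some $\tau\in[\tau^*,2\tau^*]$. For this $\tau$ the vector $u^*$ is feasible, so $\tilde u-u^*$ satisfies the cone inequality and $\|Z(\tilde u-u^*)\|_2\le2\tau$. Consequently,

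$$\|v\|_1\le\|\tilde u_{J^c}\|_1\le2\tau\sqrt s/\kappa .$$

The vector $Zv$ is the mean of a distribution on the vectors $\pm\|v\|_1Z_l$. Drawing $b_i$ from it increases $\|b_1+\dots+b_i-iZv\|_2^2$ by at most $\|v\|_1^2$ on average, and the greedy choice does no worse. Hence

$$\|y-P_Sy\|_2\le\tau+\|v\|_1/\sqrt j\le C\sigma^*(\sqrt N+\Lambda).$$

The last inequality uses (12) if $j<q$, and $v=0$ if $j=q$. This proves the first bound in (9).

**Step IV: the solution of (P2).** Fix an admissible pair and positive weights. Almost surely $G$ has rank $m$. Then (P2) is feasible and has compact level sets, so a solution $(U,T)$ exists. We claim that

$$\sum_j\ell_j=m,\qquad |Ux|_w\le\sqrt m\,\|x\|_2,\qquad \|x\|_2\le|u|_w\ \text{ whenever }u\in\mathcal L,\ Zu=ZUx.\tag{13}$$

The first identity follows by optimizing over the multiples $(tU,tT)$.

Right multiplication by an orthogonal matrix preserves row norms. By polar decomposition, $(U,T)$ therefore remains optimal among all invertible $T$, with $|\det T|$ in the objective.

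Let $\|x\|_2=1$, $u\in\mathcal L$ and $Zu=ZUx$. The pair $\big(U+tux^\top,\ T(I_m+txx^\top)\big)$ satisfies the linear constraint. Optimality gives $t|u|_w\ge\log(1+t)$ for $t>0$, and letting $t\to0$ proves the third claim.

For $u=Ux$, the objective along this perturbation is differentiable at $t=0$, and its derivative vanishes:

$$\sum_{j:U_j\ne0}w_j\langle U_j,x\rangle^2/\|U_j\|_2=1.$$

The Cauchy–Schwarz inequality and the first identity give the second claim.

**Step V: a compatibility inequality free of $\kappa$.** In this step and the next, fix $w$ and $R$ satisfying (4) and (5). Assume $\mathrm{NS}(s+3k,\rho)$ and

$$\eta:=3sm/k+2\rho\sqrt m+32/m<1/4 .$$

We construct $\zeta=\zeta(G)\in[0,1]$ with $\mathbf E\zeta\le2\eta$ such that

$$|u_J|_w\le\zeta\,\big(|u|_w+R\|z-Zu\|_2\big)\qquad\text{for all }u\in\mathcal L,\ z\in\operatorname{Im}G.\tag{14}$$

*The case $Zu\in\operatorname{Im}G$.* Write $Zu=ZUx$ and $v=u-Ux\in\mathcal L\cap\ker Z$. Let $J_1=J\cup\{j:w_j<1\}$, so that $|J_1|\le s+3k$. By the null space condition and (13),

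$$|v_J|_w\le\|v_{J_1}\|_1\le\rho\|v_{J_1^c}\|_1\le\rho|v|_w\le2\rho\sqrt m\,|u|_w .$$

Also $|(Ux)_J|_w\le\|x\|_2\sum_{j\in J}\ell_j$. Therefore

$$|u_J|_w\le\alpha|u|_w,\qquad\text{where }\alpha=\sum_{j\in J}\ell_j+2\rho\sqrt m .\tag{15}$$

By (4), $\mathbf E\alpha\le\eta-32/m$.

*The general case, at an auxiliary radius.* Define $|u|'=|u|_w+\eta^{-1}|u_J|_w$, and define $f'_{R'}$ like $f_{R'}$ with $|\cdot|'$ in place of $|\cdot|_w$. By duality, $f'_{R'}$ is the support function of $\mathcal P\cap R'\mathbb B$, where

$$\mathcal P=\{v:\langle v,Zu\rangle\le|u|'\text{ for all }u\in\mathcal L\}.$$

This set is compact and contains a neighborhood of zero. Thus $\mathbf Ef'_{R'}(g)/R'$ decreases continuously from $\mathbf E\|g\|_2\ge\sqrt m$ to zero. Choose $R'$ with $\mathbf Ef'_{R'}(g)=R'\sqrt m/2$.

Let $V=\{v/R':v\in\mathcal P,\ \|v\|_2=R'\}$. If $V$ is nonempty, Gordon's inequality gives

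$$\mathbf E\min_{v\in V}\|G^\top v\|_2\ge\sqrt{m-1}-\sqrt m/2\ge\sqrt m/4 .$$

This minimum is 1-Lipschitz in $G$. By Chebyshev's inequality, the event $\mathcal G=\{V\cap\ker G^\top=\emptyset\}$ has probability at least $1-16/m$. On $\mathcal G$, convexity gives $\mathcal P\cap\ker G^\top\subset R'\mathbb B$. By duality, for every $z'\in\mathbb R^N$,

$$\min\{|u'|':u'\in\mathcal L,\ Zu'-z'\in\operatorname{Im}G\}=\max_{v\in\mathcal P\cap\ker G^\top}\langle v,z'\rangle\le R'\|z'\|_2 .$$

Given $u\in\mathcal L$ and $z\in\operatorname{Im}G$, let $u'$ be the minimizer for $z'=Zu-z$. Then (15) applies to $u-u'$, and

$$|u_J|_w\le\alpha|u|_w+\alpha|u'|_w+|u'_J|_w\le\alpha|u|_w+(\alpha\vee\eta)R'\|z-Zu\|_2 .$$

Set $\zeta=1\wedge(\alpha\vee\eta)$ on $\mathcal G$ and $\zeta=1$ elsewhere. Then $\mathbf E\zeta\le2\eta$, and (14) holds with $R'$ in place of $R$.

*Comparison of the radii.* For any $R_1>0$, the variance of $f_{R_1}(g)$ is at most $R_1^2$. Since $\mathbf E\zeta^2\le2\eta$ and $\eta\ge32/m$,

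$$\mathbf E[\zeta f_{R_1}(g)]\le2\eta F(R_1)+\sqrt{2\eta}\,R_1\le\eta\big(2F(R_1)+R_1\sqrt m/4\big).\tag{16}$$

Recall that $g\in\operatorname{Im}G$. Apply (14), at radius $R'$, to $z=g$ and the minimizer defining $f_{R'}(g)$. This gives $f'_{R'}(g)\le(1+\zeta/\eta)f_{R'}(g)$. Taking expectations and using (16),

$$R'\sqrt m/2\le3F(R')+R'\sqrt m/4 .$$

Hence $F(R')/R'\ge\sqrt m/12>F(R)/R$. By monotonicity $R'<R$, and (14) follows.

**Step VI: linear growth of $f_R$.** Write $f=f_R$, $F=F(R)$ and $\phi(t)=\mathbf Ef(Zu^*+tg)$. We show that

$$|u^*|_w+(1-48\eta)tF\le\phi(t)\le|u^*|_w+tF\qquad(t\ge0).\tag{17}$$

The upper bound is the triangle inequality. For the lower bound, let $u^*+u$ attain $f(Zu^*+tg)$, and put $H=|u|_w+R\|tg-Zu\|_2\ge tf(g)$. By (14),

$$f(Zu^*+tg)\ge|u^*|_w+H-2|u_J|_w\ge|u^*|_w+(1-2\zeta)H .$$

If $\zeta\le1/2$, this is at least $|u^*|_w+(1-2\zeta)tf(g)$. That event has positive probability, so taking $t=0$ shows that $f(Zu^*)=|u^*|_w$. If $\zeta>1/2$, the triangle inequality now gives $f(Zu^*+tg)\ge|u^*|_w-tf(g)$. In both cases,

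$$f(Zu^*+tg)\ge|u^*|_w+(1-4\zeta)tf(g).$$

By (16) and (5), $\mathbf E[\zeta f(g)]\le12\eta F$. This proves (17).

**Step VII: the bound $\hat\sigma_3$.** Condition on $w$ and $R$ satisfying (4) and (5), and keep the notation $f,F,\phi$. We make no null space assumption for now. The numerator of $Q$ is convex in $t$ and vanishes at zero, so $Q$ is nondecreasing. For $a>0$,

$$\mathbf EQ(a\sigma^*)=\frac{\phi(\sigma^*\sqrt{1+a^2})-\phi(\sigma^*)}{a\sigma^*F}.\tag{18}$$

As a function of $\bar\xi$, $Q(a\sigma^*)$ is Lipschitz with constant $2R/(aF)\le80/(a\sqrt m)$. For $a\ge1/2$, each one-sided deviation from (18) therefore exceeds $227\sqrt{\bar h/m}$ with probability at most $e^{-\bar h}$.

Let $\psi(a)=(\sqrt{1+a^2}-1)/a$. Then $\psi(1)=\sqrt2-1$, and $\psi'(a)=(1+a^2+\sqrt{1+a^2})^{-1}\ge1/8$ on $(0,2]$. Note that $b/8=250\sqrt{\bar h/m}$ and $\bar h\ge1$.

For every design and signal, $\phi$ is $F$-Lipschitz. So (18) gives $\mathbf EQ((1-b)\sigma^*)\le\psi(1-b)\le\psi(1)-b/8$. With probability at least $1-e^{-\bar h}$,

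$$Q((1-b)\sigma^*)<\psi(1)-m^{-1/2}.\tag{19}$$

Then any $\hat t$ satisfying (6) exceeds $(1-b)\sigma^*$. There are at most $(\log_2N)^2$ admissible pairs, so (19) holds for all of them outside an event of probability $\delta$.

Now assume the conditions of (c). Let $m$ be the smallest power of two with $b\le\varepsilon/8$. Let $k$ be the smallest power of two with $k\ge30000\,sm/\varepsilon$. Then $m$ is of order $\bar h/\varepsilon^2$ and $k$ is of order $s\bar h/\varepsilon^3$. If the constant in (c) is large enough, then $s+3k\le4k\le K\le N$, and each of the three terms of $\eta$ is at most $10^{-4}\varepsilon$. So the pair is admissible, (17) applies, and $768\eta\le\varepsilon/4$.

Take $a=1+b+768\eta\le2$. By (17) and (18),

$$\mathbf EQ(a\sigma^*)\ge\psi(a)-96\eta\ge\psi(1)+b/8 .$$

With probability at least $1-\delta$, we thus have $Q(a\sigma^*)>\psi(1)+m^{-1/2}$, which forces $\hat t<a\sigma^*$. In that case,

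$$\hat\sigma_3\le\frac{1+3\varepsilon/8}{1-\varepsilon/8}\,\sigma^*\le(1+\varepsilon)\sigma^* .$$

**Step VIII: conclusion.** Appendix B shows that all simulations are accurate outside an event of probability $\delta$. When they are, (4) and (5) hold, and (19) ensures that the search returns some $\hat t$ satisfying (6).

The failure probabilities are $3\delta$ in Step I, $4\delta$ in Step III, $2\delta$ in Step VII and $\delta$ for the simulations. Outside their union, $\hat\sigma\ge\sigma^*$, part (a) holds, and so do the bounds on $\hat\sigma$ in (9) and (10).

Substituting in (7) proves (10). It also proves (9), because $h\le N$ implies

$$\big(1+\Lambda/\sqrt N\big)\big(\Lambda\wedge\sqrt N+\sqrt h\big)\le3\Lambda+\sqrt h .\qquad\blacksquare$$

## B Proof of Proposition 2.1

We use (13) and (19), whose proofs require no assumption on the design. The $i$th simulated average is allowed failure probability $\delta/(2i^2)$, for a total below $\delta$. All weights and radii are computed before $Y$ is used. Put $\Gamma=\sqrt q/\nu$, so that every $z\in\mathbb R^N$ has a preimage $u\in\mathcal L$ with $\|u\|_1\le\Gamma\|z\|_2$.

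**The weights.** Start from $w=(1,\dots,1)$. In each round, compute estimates $\hat\ell_j$ of $\mathbf E\ell_j$ with error at most $m/(10k)$. Since $0\le\ell_j\le m$, Hoeffding's inequality shows that $O(k^2\log(i/\delta))$ draws suffice for the $i$th average. Then make one of the following moves, or stop if neither is possible.

- Halve one weight with $\hat\ell_j>2m/k$.
- Double one weight $w_j<1$ with $\hat\ell_j<m/(2k)$.

At termination, $\mathbf E\ell_j\le2.1m/k$ for all $j$, and $\mathbf E\ell_j\ge0.4m/k$ whenever $w_j<1$. Since $\sum_j\ell_j=m$, this gives (4).

To bound the number of rounds, consider

$$\Phi(w)=\mathbf E\Psi(w,G)-\frac mk\sum_j\log w_j .$$

Evaluating the objective for $w'$ at the solution for $w$ gives

$$\Psi(w',G)\le\Psi(w,G)+\sum_j(w_j'/w_j-1)\ell_j .$$

So a halving changes $\Phi$ by at most $(\log2-0.95)m/k$, and a doubling by at most $(0.6-\log2)m/k$. Each move decreases $\Phi$ by at least $0.09\,m/k$.

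For the initial weights, take $T=I_m/(\Gamma\sqrt N)$ and lift the columns of $GT$ as above. This gives $\Phi(1,\dots,1)\le m+m\log(\Gamma\sqrt N)$.

For a lower bound at arbitrary $w$, let $S$ index the $k$ smallest weights, let $\bar w$ be the largest of these, and put $P=I_N-P_S$. At the solution of (P2),

$$\|PGT\|_F=\|PZU\|_F\le\sum_{j\notin S}\|U_j\|_2\le m/\bar w .$$

Therefore $\det T\cdot\det(G^\top PG)^{1/2}\le(m/\bar w)^m$.

By Bartlett's decomposition, $\det(G^\top PG)$ is distributed as a product of chi-squared variables, each with at least $N-k-m+1\ge2$ degrees of freedom. Its expected logarithm is thus nonnegative, and $\mathbf E\Psi(w,G)\ge m\log(\bar w/m)$. Since $\sum_j\log w_j\le k\log\bar w$, we get $\Phi(w)\ge-m\log m$. There are at most $12k\log(em\Gamma\sqrt N)$ moves.

**The radius.** For $R=\min_jw_j$ we have $f_R=R\|\cdot\|_2$, so $F(R)/R\ge\sqrt m$. Starting there, double $R$ until an estimate of $F(R)/R$, accurate to $\sqrt m/240$, is at most $\sqrt m/16$. Each doubling divides $F(R)/R$ by at most two, so (5) holds at termination.

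The number of doublings is polynomial, because $F(R)\le\Gamma\sqrt N$ and $\log_2(1/\min_jw_j)$ is at most the number of moves above.

**The root.** The numerator of $Q$ is nonnegative, convex and $F(R)$-Lipschitz in $t$, and vanishes at zero. Hence $Q$ is 1-Lipschitz in $\log t$. By symmetry, $\mathbf E_gf_R(y+tg)\ge tF(R)$, so (5) gives $Q(t_0)\ge3/4$ at $t_0=160\|y\|_2$.

Scan the points $t_0e^{-l/(4\sqrt m)}$ for $l=0,1,\dots$, estimating $Q$ within $1/(4\sqrt m)$. Stop at the first estimate that is at most $\sqrt2-1$. The stopping point satisfies (6). Under (19), the scan stops no later than its first point below $\sigma^*/2$, hence after $O(\sqrt m\log(2+\|Y\|_2/\sigma_0))$ steps.

The variables $f_R(g)/R$ and $(f_R(y+tg)-f_R(y))/(tR)$ are 1-Lipschitz in $g$. By concentration and (5), $O(\log(i/\delta))$ draws suffice for the $i$th average in the last two searches.

Finally, $\hat\sigma_1$ and (P1) require one second-order cone program each. The bound $\hat\sigma_2$ requires $O(\log(2+\|Y\|_2/\sigma_0))$ such programs and polynomially many arithmetic operations. ∎

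## C Proofs of Corollary 3.1 and Proposition 4.1

**Corollary 3.1.** Here $q=n$ and $N\ge n/2$. Thus $7h\le N$, $4s\le N$ and $s\log(en/s)\le n\le8N$, so (9) gives the first bound. The equality constraint of (P1) reads

$$A(\hat\theta-\theta^*)=\sqrt n\,\Pi(\omega^*-\hat\omega)+\sigma^*\Pi\xi,$$

which gives the second bound on $\mathcal A$. ∎

**Proposition 4.1.** At $\beta^*=\beta^B$, we have $Y/\|Y\|_2\to e_2$ in probability as $B\to\infty$. Also $Z^\top e_2=a(e_1+e_2)$.

The SFDS uses $\lambda=\sqrt{2n\gamma\log(n/\delta)}$ with $\mu\le\gamma$. The pair $\beta=0$, $\sigma=\|Y\|_2/\sqrt{n\mu}$ is feasible for it whenever

$$\|Z^\top Y\|_\infty/\|Y\|_2\le\lambda/(n\sqrt\mu).$$

The left side tends to $a$, and the right side is at least $\sqrt{2\log n/n}>a$. When zero is feasible, it is the only minimizer of the $\ell_1$ norm. This proves the first claim.

The square-root Slope objective is at least

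$$\|Y\|_2+\big(\mu_1-\|Z^\top Y\|_1/\|Y\|_2\big)\|u\|_\infty .$$

If $\mu_1>2a$, zero is therefore its only minimizer with probability tending to one.

If $\mu_1\le2a$, the optimality conditions show that the residual $z$ satisfies $\|Z^\top z\|_\infty\le\mu_1\|z\|_2\le2a\|Y\|_2$. Its last $n-2$ coordinates then have norm at most $\|Y\|_2/2$, so

$$\|X\hat\beta\|_2\ge\|(Y_3,\dots,Y_n)\|_2-\|Y\|_2/2 .$$

At $\beta^*=0$, the right side divided by $\sigma^*\sqrt n$ tends to $1/2$ in probability as $n\to\infty$. This proves the second claim.

For the third claim, Step II gives $\|\hat\beta\|_1\le\|\beta^*\|_1$, which settles the case $\beta^*=0$. Since $Z$ is invertible, $\mathrm{NS}(n,0)$ holds. For large $n$, Theorem 2.3(c) with $s=2$ and $\varepsilon=1$ gives the bound at $\beta^B$. ∎
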